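\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\OPT}{\mathit{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Segment Minimization for Smooth Intensity Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In intensity-modulated radiation therapy, an intensity matrix is delivered as a sum of
segments: matrices with one positive value, occupying at most one interval in each row.
We ask how many segments a \emph{smooth} matrix needs, and give two asymptotically exact answers.
First, sample $n^c f$ on an $m\times n$ grid and round down. Here $f$ is a fixed positive $C^2$
function with $f_{xy}\neq0$ almost everywhere, $c>2$ is not an integer, and $m$ is polynomially
bounded and grows faster than $n^{\lfloor c\rfloor-1}$. The optimum is
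$(\lfloor c\rfloor/2+o(1))\,n$ if every row of $f$ has non-zero curvature almost everywhere, as
for a sum of Gaussians. It is $(\lceil c\rceil/2+o(1))\,n$ if every row is a straight line.
In the first case the known digit-splitting approximation algorithms use $\Omega(n\log n)$
segments. Second, let $D_r$ be the largest absolute $r$th difference along a zero-padded row.
For fixed $r\geq2$ we give an algorithm with approximation factor
$2\log_{r/(r-1)}\log(2D_1)+O(\log(2D_r))$, whereas earlier factors grow like $\log D_1$.
The largest optimum among $n$-column matrices with $D_r=1$ is $n\log_{r/(r-1)}\log n+O(n)$.
\end{abstract}

\section{Introduction}

In intensity-modulated radiation therapy (IMRT), the dose prescribed for one beam is an
$m\times n$ \emph{intensity matrix} $T$ of non-negative integers. The beam is shaped by a
multileaf collimator, which leaves at most one interval of each row open. Every change of shape
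takes time, so one wants to deliver $T$ with few shapes.

Formally, a \emph{segment} is a matrix whose non-zero entries all equal one positive integer,
its \emph{value}, and are consecutive within each row. A \emph{segmentation} of $T$ is a
collection of segments with sum $T$, and $\OPT$ is the least size of a segmentation.
We assume $T\neq0$. Extend each row by zeroes in both directions, and let $D_r$ be the largest
absolute value of an $r$th finite difference of a row. Thus $h=D_0$ is the largest entry and
$D=D_1$ is the \emph{row-difference}. Logarithms are to base 2 unless indicated.

Computing $\OPT$ is strongly NP-hard~\cite{baatar} and APX-hard~\cite{bansal}, even for one
row, but takes polynomial time for fixed $h$~\cite{kalinowski,faster}. Luan, Saia and
Young~\cite{luan} obtained approximation factors of about $\log h$ and $2\log D$ by splitting
numbers into binary digits. Biedl, Durocher, Hoos, Luan, Saia and Young~\cite{biedl} lowered
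these to about $\frac{11}{6}\log_4h$ and $\frac{24}{13}\log D$. These are the best published
guarantees for general matrices that we know of. They also gave $n$-column matrices that need
about $\frac n2\ln h$ segments.

Those hard matrices alternate between zero and non-zero entries. By contrast, the synthetic
instances in~\cite{biedl} are sampled from sums of Gaussians, partly to anticipate finer
collimators. Smoothing is also an established part of treatment planning~\cite{webb,alber}.
We have found no analysis of what smoothness beyond first differences does to the optimum.
How many segments does a fixed smooth surface need as the grid is refined? And does the
progression from $D_0$ to $D_1$ continue to $D_2,D_3,\dots$?

\subsection*{Our Contributions}

Let $T[i,j]=\lfloor n^cf(i/m,j/n)\rfloor$, where $f(x,y)$ is positive and $C^2$ with
$f_{xy}\neq0$ almost everywhere, and $c>2$ is not an integer. Suppose that $m\leq n^{O(1)}$
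and $m/n^{\lfloor c\rfloor-1}\to\infty$. Theorem~\ref{thm:surface} shows that
\[
\frac{\OPT}{n}\longrightarrow
\begin{cases}
\lfloor c\rfloor/2&\text{if, for every $x$, $f_{yy}(x,y)\neq0$ for almost every $y$,}\\
\lceil c\rceil/2&\text{if $f_{yy}=0$ everywhere.}
\end{cases}
\]
So the limit is a step function of the dose resolution, and within each of the two classes it
does not depend on the surface. Straight rows are \emph{more} expensive than curved ones.
The upper bounds need no lower bound on $m$. For sums of Gaussians and $2<c<3$ we also obtain the
limit for square matrices (Theorem~\ref{thm:gauss}). In the curved case the algorithms
of~\cite{luan,biedl} lose a factor $\Omega(\log n)$, while a simple new algorithm loses only a
constant depending on $f$ and $c$ (Theorem~\ref{thm:digits}).

We then turn to the worst case. For fixed $r\geq2$, Theorem~\ref{thm:alg} gives a deterministic
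polynomial-time algorithm for arbitrary matrices with approximation factor
\[
2\log_{r/(r-1)}\log(2D)+O(\log(2D_r)).
\]
Since $D_r\leq2^{r-1}D$, this is always $O(\log(2D))$. When $D_r$ is bounded, it is
exponentially smaller than the guarantees of~\cite{luan,biedl}. Theorem~\ref{thm:lower} shows
that the underlying bound on the number of segments has the right leading constant.

Both upper bounds use one modification of digit splitting. We first subtract a step function with
few steps, chosen so that the digits of the remainder are evenly distributed. A digit then costs
about one segment per column, even in a very large base. Our results are asymptotic, and we
report no experiments.

\section{Splitting with Shifted Digits}\label{sec:shift}

The \emph{jump} of row $i$ at \emph{position} $j\in\{1,\dots,n+1\}$ is
$d_{i,j}=T[i,j]-T[i,j-1]$. Following~\cite{luan}, a position with non-zero jump is a
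\emph{marker}, and $\rho$ is the largest number of markers in a row. We call a segment of a single
row an \emph{interval}. If it covers columns $j,\dots,j'-1$, then it \emph{starts} at position $j$
and \emph{ends} at position $j'$; these are its \emph{endpoints}.

\begin{observation}[\cite{luan,biedl}]\label{obs}
Each jump is the total value of the intervals starting there minus the total value of those
ending there. In particular, $\rho\leq2\cdot\OPT$. Also, if every row is a sum of intervals of
which at most $n_v$ have value $v$, then these can be packed into at most $\sum_vn_v$ segments.
\end{observation}

The entries between two consecutive markers form a \emph{run}, so a row has fewer than $\rho$
runs. A \emph{block} is a set of consecutive runs. The next lemma translates each block
separately. A related device, translating small groups of integers into one common set, was used
for additive bases by Alon, Bukh and Sudakov~\cite{abs}.

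\begin{lemma}\label{lem:shift}
Let $b_1,\dots,b_K\geq2$ be integers, let $M_k=b_1\cdots b_k$ with $M_0=1$, and let
$\varepsilon_1,\dots,\varepsilon_K\geq0$. Suppose the runs of each row are partitioned into blocks
of at most $B$ runs, and each block has a \emph{scale} $k\in\{0,\dots,K\}$ such that
\begin{enumerate}
\item a block of scale $0$ is a single run;
\item in a block of scale $k\geq1$, all entries are at least $M_k$, and any two differ by at most
$\varepsilon_kM_k$.
\end{enumerate}
Suppose each row has at most $g_\ell$ blocks whose smallest entry is at least $2^\ell$. Then we
can find a segmentation of size at most
\[
\sum_{\ell\geq0}g_\ell+\sum_{k=1}^K(1+\varepsilon_k)\left(\rho+b_k\sqrt{\rho B}\right)
\]
in time polynomial in the input size and $\sum_kb_k$.
\end{lemma}
\begin{proof}
Fix a row. For a block of scale $\kappa$ with smallest entry $z_0$, we will choose a shift
$\sigma=\sum_{k=1}^{\kappa}\sigma_kM_{k-1}$ with $0\leq\sigma_k<b_k$. We have
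$0\leq z_0-\sigma\leq z_0$. Cover the whole block with one interval for each non-zero binary digit
of $z_0-\sigma$. Over the row, this uses at most $g_\ell$ intervals of value $2^\ell$, and it
completes the blocks of scale 0.

If $\kappa\geq1$, a run with entry $z$ is left with
$R=z-z_0+\sigma<(1+\varepsilon_\kappa)M_\kappa$. Write $R=\sum_{k=1}^\kappa a_kM_{k-1}$, where
$0\leq a_k<b_k$ for $k<\kappa$, and $0\leq a_\kappa<(1+\varepsilon_\kappa)b_\kappa$. Cover the run
with one interval of value $a_kM_{k-1}$ for each non-zero $a_k$. The residue of $a_k$ modulo
$b_k$ does not depend on $\sigma_{k+1},\dots,\sigma_\kappa$. When $\sigma_1,\dots,\sigma_{k-1}$
are fixed and $\sigma_k$ varies, it takes every value exactly once.

For $k=1,\dots,K$ in turn, go through the blocks of scale at least $k$ and choose $\sigma_k$ as
follows. Let $\nu(a)$ count the runs in earlier blocks with $a_k\equiv a\pmod{b_k}$, and let
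$p=\sum_a\nu(a)$. If the current block has $s$ runs, then by averaging we can choose $\sigma_k$ so
that the sum of $\nu(a_k)$ over these runs is at most $sp/b_k$. Adding the block then increases
$\sum_a\nu(a)^2$ by at most $2sp/b_k+s^2$. At the end we have
$\sum_a\nu(a)^2\leq p^2/b_k+pB$, that is,
\[
\sum_a\left(\nu(a)-p/b_k\right)^2\leq pB .
\]
So each digit value occurs as $a_k$ at most $\rho/b_k+\sqrt{\rho B}$ times in the row. Non-zero
digits lie in $[1,(1+\varepsilon_k)b_k)$. These bounds are the same in every row, and
Observation~\ref{obs} completes the proof.
\end{proof}

\begin{lemma}\label{lem:plateau}
Fix $C\geq1$. If all entries of $T$ lie in $[A,CA]$, where $2\leq A\leq n^C$, then we can find a
segmentation of size at most $(7C+1)\rho+o(n)$ in polynomial time.
\end{lemma}
\begin{proof}
Let $n$ be large, and let $M_K$ be the largest power of two not exceeding $A$. It is a product of
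$K\leq5C+1$ powers of two $b_k\in[2,n^{1/4}]$. Cut each row into blocks of
$B=\lceil n^{1/4}\rceil$ runs, the last possibly shorter, all of scale $K$. Take
$\varepsilon_K=2C$ and all other $\varepsilon_k=0$. In Lemma~\ref{lem:shift} we have
$\sum_\ell g_\ell=O(n^{3/4}\log n)$ and $b_k\sqrt{\rho B}=O(n^{7/8})$.
\end{proof}

\section{Matrices Sampled from a Surface}\label{sec:surface}

In this section $n\to\infty$. We first show how to produce almost every jump with exactly $t$
endpoints, which costs about $tn/2$ segments. We then find the least possible $t$.

\subsection{Random segment values}

We use two published results. The \emph{codegree} of two vertices of a hypergraph is the number of
edges containing both.

\medskip
\noindent\textbf{Edge colouring} (Pippenger and Spencer~\cite{ps}, in the form given by
Kahn~\cite{kahn}). For every $k$ and $\varepsilon>0$ there is $\delta>0$ with the following
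property. If a $k$-uniform hypergraph has all degrees at most $\Delta$ and all codegrees at most
$\delta\Delta$, then its edges can be partitioned into at most $(1+\varepsilon)\Delta$ matchings.

\medskip
\noindent\textbf{Polynomial concentration} (Kim and Vu~\cite{kimvu}). Let $F$ be a multilinear
polynomial of degree at most $t$, with non-negative coefficients, in $\nu$ independent
$0/1$ random variables. Let $E'$ be the largest expectation of a partial derivative of $F$ of
order at least one, and let $E=\max(\mathbb EF,E')$. For $\lambda>1$,
\[
\Pr\left(|F-\mathbb EF|>a_t\sqrt{EE'}\,\lambda^t\right)\leq a'_t\,\nu^{t-1}e^{-\lambda},
\]
where $a_t$ and $a'_t$ depend only on $t$.

\begin{lemma}\label{lem:random}
Fix an integer $t\geq2$ and constants $C\geq1$ and $0<\gamma\leq1$. Let $m\leq n^C$,
$N\geq n^2$ and $\mu\geq1$ satisfy $\mu N\leq n^{t+1-\gamma}$. Suppose that
\begin{enumerate}
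\item all entries of $T$ lie in $[N/C,CN]$, and $|d_{i,j}|\leq CN/n$ for $2\leq j\leq n$;
\item each row has a set of $n-o(n)$ \emph{regular} positions, uniformly over the rows, among which
no jump occurs more than $\mu$ times.
\end{enumerate}
Then $\OPT\leq(t/2+o(1))\,n$.
\end{lemma}
\begin{proof}
Fix $0<\varepsilon<1/6$ and an even integer $q\geq16t^2C^2/\varepsilon$. Put
\[
J=\lceil CN/n\rceil,\qquad W=\lceil tJ/\varepsilon\rceil,\qquad
L=\lfloor(n-1)/q\rfloor,\qquad\Lambda=L^t/W .
\]
Then $L\leq J$ and $\Lambda=\Omega(\mu n^\gamma)$. Starting at position 2, divide the positions into
\emph{epochs} $1,\dots,q$ of $L$ consecutive positions each. Fewer than $q$ of the positions
$2,\dots,n$ are left over. Let epoch $0$ be position $1$, and let epoch $q+1$ be position $n+1$.

\emph{The values.} We choose the following independent random sets, common to all rows.
\begin{itemize}
\item For $0\leq e\leq q$, the set $X_e$ contains each integer in $[1,W]$ independently with
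probability $L/W$.
\item For odd $e<q$ and $3\leq s\leq t$, the set $Y_{e,s}$ contains each integer in $[1,J]$
independently with probability $L/J$.
\end{itemize}
Each element of $X_e$ or $Y_{e,s}$ is the value of one segment. In every row, this segment will
start in epoch $e$ and end in epoch $e+1$. With probability $1-o(1)$ all the sets have size
$(1+o(1))L$, so there are at most $(t/2+1/q+o(1))n$ such segments. Each entry is covered by segments
from at most $t$ of the sets. Their total value is at most
\begin{equation}\label{eq:cover}
2tLW\leq\frac{8t^2CN}{\varepsilon q}\leq\frac N{2C}.
\end{equation}

\emph{The hypergraphs.} Fix a row $i$ and an epoch $1\leq e\leq q$, and let $P$ be the set of
regular positions of the row in this epoch. Put $Z_1=X_e$ and $Z_2=X_{e-1}$. For $s\geq3$, put
$Z_s=Y_{e,s}$ if $e$ is odd and $Z_s=Y_{e-1,s}$ if $e$ is even. Form a $(t+1)$-uniform hypergraph
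on the disjoint union of $P,Z_1,\dots,Z_t$. Its edges are the tuples $(j,z_1,\dots,z_t)$ with
\begin{equation}\label{eq:edge}
z_1-z_2+(-1)^{e+1}(z_3+\dots+z_t)=d_{i,j}.
\end{equation}

Prescribe some of the $t+1$ coordinates, and count the ways to satisfy~\eqref{eq:edge} with the
other coordinates taken from their sets. This count is a multilinear polynomial in the membership
indicators. Degrees are counts with one prescribed coordinate, and codegrees are counts with two.
A non-zero partial derivative of a count is a count with more prescribed coordinates.

For given $j,z_3,\dots,z_t$, equation~\eqref{eq:edge} fixes $z_1-z_2$ to a number of absolute value
at most $(t-1)J\leq\varepsilon W$. It therefore has between $(1-\varepsilon)W$ and $W$ solutions
in $[1,W]^2$. So the expected degree of $j\in P$ lies in $[(1-\varepsilon)\Lambda,\Lambda]$.
If instead one $z_s$ is prescribed, solve~\eqref{eq:edge} for an unprescribed one of $z_1,z_2$.
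The other $t-1$ free coordinates contribute a factor of at most $L$ each, so the expected count is
at most $L^{t-1}\cdot L/W=\Lambda$.

Now prescribe at least two coordinates. If some $z_s$ is free, solving for it bounds the expected
count by $L^{t-2}\cdot L/J=O(\Lambda/n)$. If none is free, the count is at most $\mu$. In both
cases the expectation is $O(\Lambda n^{-\gamma})$.

Apply polynomial concentration with $\lambda=\ln^2n$. The numbers of variables, rows, epochs and
prescriptions are polynomial in $n$. Hence, with probability $1-o(1)$, all of these hypergraphs
have degrees at most $(1+\varepsilon)\Lambda$, degrees at least $(1-2\varepsilon)\Lambda$ on $P$,
and codegrees $O(\Lambda n^{-\gamma}\ln^{2t}n)=o(\Lambda)$. Fix sets with these properties and with
the sizes above. By the edge-colouring theorem, each hypergraph has a matching of size at least
\[
\frac{(1-2\varepsilon)\Lambda|P|}{(1+\varepsilon)^2\Lambda}\geq(1-4\varepsilon)|P|.
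\]

\emph{The segments.} For each edge $(j,z_1,\dots,z_t)$ of the matching, put the epoch-$e$
endpoints of $z_1,\dots,z_t$ in row $i$ at position $j$. Put all other endpoints at the first
position of their epoch. Doing this for every row and epoch defines the segments. Subtract them
from $T$.

By~\eqref{eq:cover}, the remainder has entries in $[N/(2C),CN]$. By~\eqref{eq:edge}, it has no
marker at a matched position, unless that position is the first of its epoch. So it has at most
$4\varepsilon n+o(n)$ markers per row. Lemma~\ref{lem:plateau} segments it with at most
$C'\varepsilon n+o(n)$ segments, where $C'$ depends only on $C$ and $t$. Since
$1/q\leq\varepsilon$ and $\varepsilon$ was arbitrary, the result follows.
\end{proof}

\subsection{Curved rows and straight rows}

Fix a positive $C^2$ function $f(x,y)$ on $[0,1]^2$ and a constant $c>2$. For the rest of
Section~\ref{sec:surface}, let
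\[
N=n^c,\qquad T[i,j]=\lfloor Nf(i/m,j/n)\rfloor .
\]
The first hypothesis of Lemma~\ref{lem:random} holds with $C$ depending on $f$. For
$2\leq j\leq n$, the jump $d_{i,j}$ differs by less than 1 from
\[
\delta(i,j)=N\int_{(j-1)/n}^{j/n}f_y(i/m,y)\,dy .
\]
We say that $f$ has \emph{curved rows} if, for every $x$, we have $f_{yy}(x,y)\neq0$ for almost
every $y$. It has \emph{straight rows} if $f_{yy}=0$ everywhere.

\begin{lemma}\label{lem:distinct}
Let $f$ have curved rows. For every $\varepsilon>0$ there is a constant $\mu$ such that, for large
$n$, each row of $T$ has at least $(1-\varepsilon)n$ positions among which no jump occurs more
than $\mu$ times.
\end{lemma}
\begin{proof}
For each $x$, choose finitely many disjoint closed intervals, of total length at least
$1-\varepsilon/2$, on which $f_{yy}(x,\cdot)$ does not vanish. On these intervals
$|f_{yy}(x',\cdot)|$ is bounded away from zero for all $x'$ in a neighbourhood of $x$. Finitely many
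such neighbourhoods cover $[0,1]$. So there are $\mu$ and $\eta>0$ such that every row has at most
$\mu$ of these intervals, with $|f_{yy}|\geq\eta$ on them. Within one interval, consecutive values of
$\delta(i,\cdot)$ change in a fixed direction by at least $\eta N/n^2$. This exceeds 2 for large $n$,
so the jumps there are distinct.
\end{proof}

The lower bounds below count short sums of segment values, as is usual for additive
bases~\cite{en} and for the single-column problem~\cite{collins}. For straight rows we must count
the sets of segments rather than their sums.

\begin{theorem}\label{thm:surface}
Let $c>2$ not be an integer, and let $f$ be positive and $C^2$ with $f_{xy}\neq0$ almost
everywhere. Suppose that $m\leq n^{O(1)}$ and $m/n^{\lfloor c\rfloor-1}\to\infty$.
\begin{enumerate}
\item[(a)] If $f$ has curved rows, then $\OPT=(\lfloor c\rfloor/2+o(1))\,n$.
\item[(b)] If $f$ has straight rows, then $\OPT=(\lceil c\rceil/2+o(1))\,n$.
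\end{enumerate}
The upper bounds hold without the condition on $f_{xy}$ and without the lower bound on $m$.
\end{theorem}
\begin{proof}
For the upper bound in (a), use Lemma~\ref{lem:random} with $t=\lfloor c\rfloor$ and $\mu=\log n$.
Its second hypothesis holds because Lemma~\ref{lem:distinct} holds for every $\varepsilon$. For
(b), use $t=\lceil c\rceil$ and $\mu=n$.

For the lower bounds, put $t=\lfloor c\rfloor$ and take an optimal segmentation. It has $k=O(n)$
segments.

(a) Fix $\varepsilon>0$. Choose finitely many closed axis-parallel rectangles, covering area at least
$1-\varepsilon$, on which $|f_{xy}|\geq\eta$ for some $\eta>0$. Say that a \emph{cell} $(i,j)$, with
$2\leq j\leq n$, lies in a rectangle if $\{i/m\}\times[(j-1)/n,j/n]$ does. For large $n$, at least
$(1-2\varepsilon)mn$ cells lie in the rectangles.

Call a cell \emph{cheap} if row $i$ has fewer than $t$ endpoints at position $j$. Its jump is then a
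signed sum of at most $t-1$ segment values. There are at most $(2k+1)^{t-1}=O(n^{t-1})$ such sums.
Within one column of one rectangle, $\delta(i,j)$ is monotone in $i$, with steps of at least
$\eta N/(mn)$. A given jump therefore occurs there at most $1+2mn/(\eta N)$ times. So the number of
cheap cells in the rectangles is
\[
O\!\left(n^{t-1}\cdot n\cdot\left(1+\frac{mn}N\right)\right)=O\!\left(n^t+mn\cdot n^{t-c}\right)=o(mn).
\]
Counting all endpoints gives $2km\geq t(1-2\varepsilon-o(1))mn$, which proves (a).

(b) Write $f(x,y)=a(x)+b(x)y$, so that $\delta(i,j)=Nb(i/m)/n$ does not depend on $j$. On some
interval, $|b'|$ is bounded away from zero. Hence there are $\Omega(\min(m,N/n))$ rows whose values
of $\delta$ differ pairwise by at least 2. This number grows faster than $n^{t-1}$. No two of these
rows share a jump at positions $2,\dots,n$. At most one of them has a zero jump there; discard it.

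The \emph{signature} of a cell consists of the set of segments starting there and the set of segments
ending there. Every cell of the selected rows has at least one endpoint. Two cells of one such row
have different signatures, since a segment starts at most once and ends at most once in a row.
Cells of different selected rows have different signatures, since the signature determines the jump.
There are at most $(2k+1)^t=O(n^t)$ signatures with at most $t$ endpoints. So in some selected row,
all but $o(n)$ cells have at least $t+1$ endpoints. Thus $2k\geq(t+1)(n-o(n))$.
\end{proof}

The lower bound on $m$ cannot simply be replaced by $m\geq n$. Take $f=1+xy+y^2$ and $m=n$. Write
$n^{c-2}=a+\alpha$, with $a$ an integer and $1\leq\alpha<2$. Then $T=aP+\lfloor\alpha P\rfloor$,
where $P[i,j]=n^2+ij+j^2$. Applying Lemma~\ref{lem:plateau} with $C=6$ to $P$ and to
$\lfloor\alpha P\rfloor$ gives $\OPT\leq(86+o(1))n$, however large $c$ is.

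\subsection{Sums of Gaussians}

We now consider the surfaces behind the synthetic data of~\cite{biedl}.

\begin{theorem}\label{thm:gauss}
Let $f$ be a finite sum of bivariate Gaussian densities with positive amplitudes, and let $c>2$ not be
an integer. Then $\OPT=(\lfloor c\rfloor/2+o(1))\,n$ if $m$ is as in Theorem~\ref{thm:surface}.
The same holds if $m=n$ and $c<3$.
\end{theorem}
\begin{proof}
The function $f$ is positive and real-analytic on $\mathbb R^2$, and $f$ and $f_y$ tend to zero at
infinity. No row is affine, so by analyticity $f$ has curved rows. Also, $f_y$ is not identically zero,
so it cannot be constant along all lines of any one direction. Therefore
\begin{equation}\label{eq:direction}
af_{xy}+bf_{yy}\neq0\text{ almost everywhere, for each }(a,b)\neq(0,0).
\end{equation}
In particular, Theorem~\ref{thm:surface}(a) gives the first claim.

Now let $m=n$ and $c<3$, so that $t=2$. It suffices to show again that each rectangle in the proof of
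Theorem~\ref{thm:surface}(a) contains $o(n^2)$ cheap cells. In such a rectangle, $\delta$ changes
monotonically by at least $\eta N/n^2$ per row, and by $O(N/n^2)$ per column. Since $N/n^2\to\infty$,
there is a constant $C_1\geq1$ such that two of its cells $(i,j)$ and $(i',j')$ with equal jumps satisfy
$|i-i'|\leq C_1|j-j'|$.

Fix $L$. Call a cell $(i,j)$ \emph{exceptional} if it has the same jump as another cell $(i+a,j+b)$ with
$|a|,|b|\leq C_1L$. Then $af_{xy}+bf_{yy}=o(1)$ at $(i/n,j/n)$. By~\eqref{eq:direction} and
continuity, only $o(n^2)$ cells are exceptional. Non-exceptional cells of the rectangle with equal
jumps are more than $L$ columns apart. Cheap cells have only $O(n)$ different jumps, so the rectangle
contains at most $O(n)\cdot(n/L+1)+o(n^2)$ of them. The constant in $O(n)$ does not depend on $L$,
and $L$ is arbitrary.
\end{proof}

The algorithms of~\cite{luan,biedl} use only values $a\cdot b^\ell$ with $1\leq a<b$, for a fixed
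base $b$. On our matrices this is $O(\log n)$ different values, so the next result applies to all of them.

\begin{theorem}\label{thm:digits}
Let $f$ be positive and $C^2$ with curved rows, let $c>2$, and let $m$ be arbitrary. Then
$\OPT=\Theta(n)$, and a segmentation of size $O(n)$ can be found in polynomial time. Every segmentation
with $O(\log n)$ different values has size $\Omega(n\log n)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:distinct} gives $\rho=\Omega(n)$, so the first two claims follow from
Observation~\ref{obs} and Lemma~\ref{lem:plateau}. Suppose $p=O(\log n)$ values are used. They have at
most $\binom{2p+s}s$ signed sums with at most $s$ terms, allowing repetition. This is at most $\sqrt n$
for $s=\lfloor\theta\log n\rfloor$ and a small enough constant $\theta>0$. By
Lemma~\ref{lem:distinct}, a row has $\Omega(n)$ different jumps. Hence $\Omega(n)$ of its positions
have more than $s$ endpoints.
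\end{proof}

\section{Approximation by Higher-Order Differences}\label{sec:diff}

A fixed positive surface stays away from zero. A general matrix with small $r$th differences can have
rows that oscillate near zero, each with its own amplitude, and we now determine what this costs. Fix
$r\geq2$ and put $\beta=r/(r-1)$. Constants in this section depend only on $r$.

\subsection{The algorithm}

For a row $z$, extended by zeroes, let $V(z)=\sum_j|z_{j+1}-z_j|$. We first show that the low parts of a
smooth row have little variation. This is a discrete relative of the fact that the $r$th root of a
non-negative $C^r$ function has bounded variation~\cite{cjs}.

\begin{lemma}\label{lem:variation}
Let $z$ be a row with at most $\rho$ markers and with $r$th differences at most $E$ in absolute value.
Then its jumps are at most $E(r\rho)^{r-1}$ in absolute value, and for every $x\geq E$,
\begin{equation}\label{eq:variation}
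V(\min(z,x))\leq12r^2\rho E\,(x/E)^{1/\beta}.
\end{equation}
\end{lemma}
\begin{proof}
Deleting an entry from a run of length greater than $r$ creates no new pattern of $r+1$ consecutive
entries, and changes neither the non-zero jumps nor $V(\min(z,x))$. So we may assume that $z$ is
supported in columns $1,\dots,r(\rho-1)$.

Suppose a sequence $e$ vanishes at $a,\dots,a+r-1$ and has $r$th differences at most $E$ in absolute
value. Summing $r-1$ times gives
\begin{equation}\label{eq:taylor}
|e_{a+s+1}-e_{a+s}|\leq E\binom s{r-1}\leq Es^{r-1}\qquad(s\geq0).
\end{equation}
With $e=z$ and $a=1-r$, this proves the bound on the jumps. Let $L=\lfloor(x/E)^{1/r}\rfloor$. If
$L\geq r\rho$, then $V(z)\leq\rho EL^{r-1}$, which implies~\eqref{eq:variation}.

Otherwise, cover $[0,r\rho]$ by at most $2r\rho/L\leq4r\rho(E/x)^{1/r}$ windows $[a,a+L]$. For one window,
write $z=p+e$, where $p$ is the polynomial of degree less than $r$ that agrees with $z$ at
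$a,\dots,a+r-1$. By~\eqref{eq:taylor}, the variation of $e$ on the window is at most $EL^r\leq x$, and so
$|e|\leq x$ there. Let $\bar p=\max(-x,\min(p,2x))$. Since $p$ has at most $r-1$ monotone pieces,
$\bar p$ has variation at most $3(r-1)x$. Since $z\geq0$, we have $\min(z,x)=\min(\bar p+e,x)$ at the
integers of the window. Each window therefore contributes at most $3rx$.
\end{proof}

\begin{theorem}\label{thm:alg}
For fixed $r\geq2$, there is a deterministic polynomial-time algorithm that finds, for any intensity
matrix, a segmentation of size at most
\[
\rho\log_\beta\log(2D)+O(\rho\log(2D_r)).
\]
Its approximation factor is at most $2\log_\beta\log(2D)+O(\log(2D_r))$.
\end{theorem}
\begin{proof}
Let $E$ be the power of two with $D_r\leq E<2D_r$.

\emph{Lowering the matrix.} For a row $z$ and an integer $\tau\in[D^2,2D^2)$, let $Q_j$ be the number of
integers $i\geq1$ with $\tau+iD^2\leq z_j$. Then $V(Q)$ counts how often $z$ crosses the levels
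$\tau+iD^2$. Different $\tau$ use different levels, so some $\tau$ has $V(Q)\leq V(z)/D^2\leq\rho$. We can
find it quickly, because each $Q_j$ changes at most once as $\tau$ varies. By taking level sets, $D^2Q$ is a
sum of $V(Q)/2$ intervals of value $D^2$. Subtracting it in every row thus costs at most $\rho$ segments.

The new row $z'=z-D^2Q$ has no new markers. Where it differs from $z$ it lies in $[\tau,\tau+D^2)$, and
elsewhere it is less than $\tau+D^2$. It still satisfies~\eqref{eq:variation}. For $x\leq D^2$ this is
because $\min(z',x)=\min(z,x)$. For $x>D^2$ we have $V(z')\leq2V(z)\leq2\rho D\leq2\rho x^{1/\beta}$.

Let $h'$ be the largest new entry, and let $U=\max(1,\log(h'/E))$. We have $h'<3D^2$, and
Lemma~\ref{lem:variation} gives $h'\leq\rho D\leq E(r\rho)^r$. Hence $U\leq2\log(2D)$ and $U=O(\log\rho)$.

\emph{The bases.} Let $\lambda=\lceil\frac14\log\rho\rceil$ and $B=\lceil\rho^{1/4}\rceil$. Starting from
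a sufficiently large integer constant $u_0$, define
\[
u_{k+1}=u_k+\min\left(\lambda,\left\lfloor(\beta-1)u_k-\sqrt{u_k}\right\rfloor\right),
\qquad A_k=E\,2^{u_k}.
\]
If $h'<2A_0$, then writing each run in binary uses $O(\rho\log(2E))$ segments. Otherwise, let $K$ be the
largest index with $2A_K\leq h'$, so that $u_K\leq U$.

At most $U/\lambda=O(1)$ of the first $K$ steps increase $u_k$ by $\lambda$. Every other step multiplies
$u_k$ by at least $\beta(1-2/\sqrt{u_k})\geq(1+\beta)/2$. It follows first that
$\sum_{k\leq K}u_k^{-1/2}=O(1)$, and then that
\begin{equation}\label{eq:K}
K\leq\log_\beta U+O(1)\leq\log_\beta\log(2D)+O(1).
\end{equation}
We use Lemma~\ref{lem:shift} with the place values $M$ equal to $1,2,4,\dots,A_0,A_1,\dots,A_K$. The
parameter $\varepsilon$ is $1/u_k$ at $A_k$ and zero elsewhere. Every base is at most
$2^\lambda\leq2\rho^{1/4}$.

\emph{The blocks.} Scan a row from left to right, and let $v$ be the entry of the first unassigned run. If
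$v<2A_0$, this run is a block of scale 0. Otherwise $2A_k\leq v<2A_{k+1}$ for some $k\leq K$, and we start
a block of \emph{type} $k$. Extend it until it has $B$ runs, or no run is left, or the next run differs
from $v$ by more than $A_k/(2u_k)$. In the last case call the block \emph{short}. The entries of the block
are at least $A_k$ and differ by at most $A_k/u_k$, so it may be given the scale with place value $A_k$.

From the first run of a short block of type $k$ to the first run of the next block, $\min(z',3A_{k+1})$
changes by at least $A_k/(2u_k)$. By~\eqref{eq:variation} and $u_{k+1}\leq\beta u_k-\sqrt{u_k}$, the
number of such blocks in any row is at most
\[
S_k=O\!\left(\rho u_k2^{u_{k+1}/\beta-u_k}\right)=O\!\left(\rho u_k2^{-\sqrt{u_k}/\beta}\right).
\]

\emph{The count.} For $2^\ell<2A_0$ take $g_\ell=\rho$. These terms sum to $O(\rho\log(2E))$. For
$2A_0\leq2^\ell\leq h'$ take $g_\ell=\rho/B+1+\sum S_k$, where the sum is over the $k\leq K$ with
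$2^\ell<2A_{k+1}$. Each $S_k$ appears at most $u_{k+1}\leq\beta u_k$ times. Since the $u_k$ are distinct
integers, these terms sum to
\[
O(U\rho^{3/4})+O\Big(\rho\sum_ku_k^2\,2^{-\sqrt{u_k}/\beta}\Big)=O(\rho).
\]
For larger $\ell$ take $g_\ell=0$. In the second sum of Lemma~\ref{lem:shift}, the first $\log A_0$ digits
are binary and cost $O(\rho)$ each. As $K\leq U=O(\log\rho)$, the others cost
\[
\sum_{k=1}^K(1+1/u_k)\left(\rho+O(\rho^{7/8})\right)=K\rho+O(\rho).
\]
The size bound now follows from~\eqref{eq:K}, and the approximation factor from Observation~\ref{obs}.
\end{proof}

\subsection{Can the double logarithm be avoided?}

In the bound on the number of segments it cannot, and its coefficient is exact. As in the harmonic lower
bound of~\cite{biedl}, we use rows of different heights and add up one weighted inequality per row.

\begin{theorem}\label{thm:lower}
For fixed $r\geq2$, the largest value of $\OPT$ among matrices with $n$ columns and $D_r=1$ is
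$n\log_\beta\log n+O(n)$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:alg}, since $\rho\leq n+1$ and $D\leq(r\rho)^{r-1}$. For
the lower bound, let $n$ be large.

\emph{The rows.} We identify sequences with their generating polynomials in $X$. For an integer
$1\leq u\leq\frac12\log n$, put $L=2^u$, $w=2^{r-1}L$ and
\[
P(X)=\prod_{i=0}^{r-2}\frac{1-X^{2^iL}}{1-X},\qquad s_u=P(1)=2^{(r-1)u+(r-1)(r-2)/2}.
\]
The polynomial $P$ has non-negative integer coefficients and degree less than $w$. Consider the pattern
of $uw$ entries $1$, then $w$ zeroes, then $uw$ entries $-1$, then $w$ zeroes. Let $G$ consist of as many
complete copies of it as fit into $n$ columns. \emph{Row $u$} is $G(X)P(X)/(1-X)$. It fits into these
columns, and its entries lie in $[0,uws_u]$. Its $r$th differences are the coefficients of
\[
\big[(1-X)G(X)\big]\cdot\Big[(1+X+\dots+X^{L-1})\prod_{i=1}^{r-2}(1-X^{2^iL})\Big].
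\]
Both factors have coefficients in $\{0,\pm1\}$. The non-zero coefficients of the first are at least $w$
apart, and the second has degree less than $w$. Hence $D_r=1$.

The jumps of row $u$ are the coefficients of $GP$. In each copy of the pattern, at least $2(u-1)w$ of the
$2(u+1)w$ jumps equal $\pm s_u$. As $w=O(\sqrt n)$, the row has at least $(1-3/u)n$ such jumps.

\emph{The matrix.} Start from a sufficiently large integer constant $u_0$, and put
$q_k=\lceil\sqrt{u_k}\rceil$ and $u_{k+1}=\lceil\beta u_k\rceil+3q_k$. Then $u_k\geq\beta^ku_0$ and
$u_{k+1}\leq\beta u_k(1+O(u_k^{-1/2}))$, so $u_k=\Theta(\beta^k)$. The largest $K$ with
$u_K\leq\frac12\log n$ is therefore $\log_\beta\log n+O(1)$. For $0\leq k<K$, \emph{group $k$} consists of
the $q_k$ rows $u$ with $u_k\leq u<u_k+q_k$. Let $T$ consist of all these rows.

The entries of group $k$ are at most $s_{u_{k+1}}$. Indeed, this needs
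$\log u+r-1+ru\leq(r-1)u_{k+1}$, which follows from $(2r-3)q_k\geq\log(2u_k)+r-1$.

\emph{The count.} Take any segmentation, and let $n_k$ be the number of its segments with value in
$I_k=(s_{u_k},s_{u_{k+1}}]$. Define $\phi_s(v)=\min(v/s,1)$ for $v<2s$, and $\phi_s(v)=0$ otherwise.
For fixed $v$, the sum of $\phi_s(v)$ over all powers of two $s$ is at most 3.

Consider row $u$ of group $k$, and let $s=s_u$. Give an endpoint of value $v$ the weight $\phi_s(v)$ if
$v<2s$, and the weight $1/2$ if $v\geq2s$. The endpoints at a jump $\pm s$ have total weight at least 1.
This is clear if two of them have value at least $2s$. If at most one does, then the values below $2s$ must
add up to at least $s$. Every value of at least $2s$ that is used in this row lies in $I_k$, so
\[
(1-3/u_k)\,n\leq n_k+2\sum_S\phi_s(v(S)),
\]
where $S$ ranges over all segments and $v(S)$ is the value of $S$.

Multiply this inequality by $(1-6/q_k)/q_k\geq0$, and sum over all rows. We claim that each segment
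contributes at most 1 to the right-hand side. If its value $v$ lies in $I_k$, then $\phi_s(v)=0$ for all
rows of earlier groups. Since $q_k$ is non-decreasing in $k$, the segment contributes at most
$(1-6/q_k)+2\cdot3/q_k=1$. If $v\leq s_{u_0}$, it contributes at most $6/q_0\leq1$. If $v>s_{u_K}$, it
contributes nothing. Therefore
\[
\OPT\geq n\sum_{k<K}\left(1-\frac6{q_k}\right)\left(1-\frac3{u_k}\right)=n\,(K-O(1)).\qedhere
\]
\end{proof}

\section{Conclusion}

We determined the asymptotic number of segments for smooth intensity matrices in two settings. For a fixed
surface under the hypotheses of Theorem~\ref{thm:surface}, the number per column tends to
$\lfloor c\rfloor/2$ or $\lceil c\rceil/2$, according as the rows are curved or straight. For the worst
matrices with $D_r=1$, it is $\log_{r/(r-1)}\log n+O(1)$.

Several questions remain. What happens for $1<c<2$, where even a curved row must repeat its jumps, and at
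integer $c$? Does Theorem~\ref{thm:gauss} hold for square matrices when $c>3$? The polynomial example after
Theorem~\ref{thm:surface} shows that, for large $c$, a proof would have to use more than smoothness and
curvature. Finally, our analysis needs large $n$, and it would be useful to test whether shifted digits
save segments on matrices of clinical size.

\begin{thebibliography}{99}

\bibitem{alber}
M.~Alber and F.~N\"usslin.
Intensity modulated photon beams subject to a minimal surface smoothing constraint.
\emph{Phys. Med. Biol.} 45 (2000), N49--N52.

\bibitem{abs}
N.~Alon, B.~Bukh and B.~Sudakov.
Discrete Kakeya-type problems and small bases.
\emph{Israel J. Math.} 174 (2009). arXiv:0711.1604.

\bibitem{baatar}
D.~Baatar, H.~W. Hamacher, M.~Ehrgott and G.~J. Woeginger.
Decomposition of integer matrices and multileaf collimator sequencing.
\emph{Discrete Appl. Math.} 152 (2005), 6--34.

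\bibitem{bansal}
N.~Bansal, D.~Coppersmith and B.~Schieber.
Minimizing setup and beam-on times in radiation therapy.
In \emph{Proc. APPROX}, 2006.

\bibitem{faster}
T.~Biedl, S.~Durocher, C.~Engelbeen, S.~Fiorini and M.~Young.
Faster optimal algorithms for segment minimization with small maximal value.
\emph{Discrete Appl. Math.} 161 (2013), 317--329.

\bibitem{biedl}
T.~Biedl, S.~Durocher, H.~H. Hoos, S.~Luan, J.~Saia and M.~Young.
Improved approximation algorithms for segment minimization in intensity modulated radiation therapy.
arXiv:0905.4930, 2009. See also \emph{Inform. Process. Lett.} 111 (2011), 326--333.

\bibitem{collins}
M.~J. Collins, D.~Kempe, J.~Saia and M.~Young.
Nonnegative integral subset representations of integer sets.
\emph{Inform. Process. Lett.} 101 (2007), 129--133.

\bibitem{cjs}
F.~Colombini, E.~Jannelli and S.~Spagnolo.
Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with
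coefficients depending on time.
\emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 10 (1983), 291--312.

\bibitem{en}
P.~Erd\H{o}s and D.~J. Newman.
Bases for sets of integers.
\emph{J. Number Theory} 9 (1977), 420--425.

\bibitem{kahn}
J.~Kahn.
Asymptotically good list-colorings.
\emph{J. Combin. Theory Ser. A} 73 (1996), 1--59.

\bibitem{kalinowski}
T.~Kalinowski.
The complexity of minimizing the number of shape matrices subject to minimal beam-on time in multileaf
collimator field decomposition with bounded fluence.
\emph{Discrete Appl. Math.} 157 (2009), 2089--2104.

\bibitem{kimvu}
J.~H. Kim and V.~H. Vu.
Concentration of multivariate polynomials and its applications.
\emph{Combinatorica} 20 (2000), 417--434.

\bibitem{luan}
S.~Luan, J.~Saia and M.~Young.
Approximation algorithms for minimizing segments in radiation therapy.
\emph{Inform. Process. Lett.} 101 (2007), 239--244.

\bibitem{ps}
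N.~Pippenger and J.~Spencer.
Asymptotic behavior of the chromatic index for hypergraphs.
\emph{J. Combin. Theory Ser. A} 51 (1989), 24--42.

\bibitem{webb}
S.~Webb, D.~J. Convery and P.~M. Evans.
Inverse planning with constraints to generate smoothed intensity-modulated beams.
\emph{Phys. Med. Biol.} 43 (1998), 2785--2794.

\end{thebibliography}

\end{document}
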